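# NESTED LOGICAL FILTERING IS NC¹-COMPLETE: A PROOF BY SHORT-CIRCUIT EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nested Logical Filtering (NLF) applies a Boolean query to each row of a table. A recent study of Transformers shows that its decision version is $\mathsf{NC}^1$-complete, even for a table with one cell. That proof imports its difficult step, Buss's theorem that formulas of arbitrary depth can be evaluated in uniform $\mathsf{NC}^1$. We give a short proof that includes this step. Ordinary short-circuit evaluation, when it crosses an interval of the query, either skips the whole interval or visits its leftmost position of least nesting depth. This yields one recurrence on pairs of intervals, which halves both and needs only constantly many guessed bits. No formula is reordered, balanced, or decomposed. We also recover the study's barrier for short chains of thought (CoT) and shorten the proof of its noise separation.

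## 1 INTRODUCTION

A request such as "list the orders that are unpaid and either overdue or above 500 dollars" asks for the value of one nested condition on many rows. Anonymous (2026) formalizes this task as NLF. The main complexity theorem of that paper (its Theorem 3.1) says that deciding a single row is $\mathsf{NC}^1$-complete. The obstacle is the upper bound: a query of length $N$ may have depth linear in $N$, yet it must be evaluated by uniform circuits of depth $O(\log N)$.

We obtain this bound from the evaluation rule used in most programming languages. Read from left to right, remember one bit, and skip a right operand whenever the left operand settles the result. Every interval has a *checkpoint*, determined by the parentheses alone, that this procedure can miss only by missing the entire interval. The passage through an interval is therefore summarized by the one bit held at its checkpoint. Repeated halving then verifies the whole run (Section 3).

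**Relation to prior work.** Anonymous (2026) cites Buss (1987) and Buss et al. (1992) for formula evaluation, syntax recognition, and the hard instances. We prove all three, so our argument should be compared with that proof together with the results it imports.

Those two works reorder the operands of a formula and then analyze a two-player game. Dymond (1988) and Krebs et al. (2017) extend this approach. The simplest earlier proofs we know, and the closest to ours, are the streamlined pebbling game of Buss (1993) and the balancing proof of Ganardi & Lohrey (2017). The first maintains an invariant on pebbles placed around least common ancestors. The second defines tree contraction in $\mathsf{TC}^0$, converts the resulting decomposition into a shallow expression, and evaluates that expression. Both must keep track of pieces of the tree whose shapes depend on the input. Here the subproblems are fixed pairs of intervals, and Lemmas A.2 and A.3 replace that machinery. We have not found this recurrence in the literature.

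Several ingredients are borrowed. Guessing a path and checking its links recursively goes back to Savitch (1970). Spending constantly many bits per round and decoding positions afterwards follows Buss. Positions of minimum depth are familiar from least-common-ancestor algorithms (Bender & Farach-Colton, 2000). Our hardness proof is the usual unrolling of an alternating machine (Buss, 1987), with the one-cell table of Anonymous (2026). The appendices contain all proofs.

## 2 PROBLEM AND SETTING

**Definition 2.1** (Nested Logical Filtering). Let $T$ be an $n\times m$ table of $b$-bit unsigned values, where $n,m,b\ge1$. An *atom* $[j\bowtie v]$ compares column $j$ of a row with a $b$-bit constant $v$, using one of $=,\ne,<,\le,>,\ge$. A *query* is an atom, or $(F\wedge G)$ or $(F\vee G)$ for queries $F,G$. Put

$$\mathrm{NLF}(T,Q)=(Q(T[1]),\dots,Q(T[n])),\qquad \mathrm{NLF}_{\rm dec}=\{(T,Q,i):Q(T[i])=1\}.$$

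**Encoding.** We keep the encoding of Anonymous (2026). A record consists of the delimited fields $(n,m,b,T,Q,i)$, written in a fixed-width symbol code. Dimensions and indices are binary numerals without leading zeros, and the table is $nmb$ digits in row-major order. The query may contain blanks, which are ignored. Malformed records, including those with an index out of range, are rejected. The bit length of the record is $N$.

**Computational models.** Circuit classes are $\mathsf{DLOGTIME}$-uniform unless marked "/poly". For $\mathsf{NC}^1$, uniformity refers to the extended connection language. An *index* is a number of $O(\log N)$ bits. Call a predicate of the input and some indices *definable* if it is expressible in first-order logic with counting, order, and access to the bits of indices. Addition and multiplication of indices are definable.

**Fact 2.2** (Ruzzo, 1981; Barrington et al., 1990).

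- (a) $\mathsf{NC}^1$ is the class of languages decided by random-access alternating Turing machines in time $O(\log N)$.
- (b) Definable predicates lie in $\mathsf{TC}^0\subseteq\mathsf{NC}^1$.
- (c) A function is in $\mathsf{AC}^0$ if its output length is polynomial and both that length and each output bit are computable in deterministic logarithmic time.

These are the only outside results used for completeness. They describe the models and the ability to count. None concerns the evaluation of formulas of unbounded depth.

## 3 COMPUTATIONAL LANDSCAPE

### 3.1 COMPLEXITY OF NESTED LOGICAL FILTERING

**Theorem 3.1.** *With respect to $\mathsf{DLOGTIME}$-uniform $\mathsf{AC}^0$ many-one reductions, $\mathrm{NLF}_{\rm dec}$ is complete for $\mathsf{NC}^1$. Membership holds for queries of any depth. Hardness holds for equality queries of depth at most $\log_2N$ on the table $T=[1]$.*

Table 1 illustrates the membership proof after the atoms have been replaced by their values. We verify claims of the form "the run goes from the checkpoint of $I$ to the checkpoint of $J$ without leaving $I\cup J$." Halving $I$ and $J$ leaves at most four checkpoints, so each claim reduces to three claims of the same form about intervals half as long. Appendix A gives the proof.

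| position | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| symbol | | ( | ( | 0 | ∧ | ( | 1 | ∨ | 0 | ) | ) | ∨ | 1 | ) |
| depth | 0 | 1 | 2 | 2 | 2 | 3 | 3 | 3 | 3 | 2 | 1 | 1 | 1 | 0 |
| visited | • | • | • | • | • | | | | | | • | • | • | • |

Table 1: A run with one jump. It visits the checkpoints 4 and 10 of the intervals $[4,8)$ and $[8,12)$. It misses the checkpoint 9 of $[8,10)$, and so misses that whole interval.

### 3.2 THE LOGARITHMIC-COT BARRIER

In the model of Anonymous (2026), a Transformer has a fixed vocabulary, constantly many layers, logarithmic precision, and polynomial width and head count. The model requires constant-depth, polynomial-size threshold circuits for the input encoder, the arithmetic and layer components, and token selection at each fixed seed. These bounds do not depend on the seed. The last emitted token gives the decision.

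**Corollary 3.2** (Anonymous, 2026, Theorem 3.2). *Suppose $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0/\mathrm{poly}$. Then no such system decides $\mathrm{NLF}_{\rm dec}$ with $O(\log N)$ emissions, either with one prescribed seed per length or with success at least $2/3$ on each input over an independent random seed.*

Only hardness is needed here. Appendix B repeats the standard deduction, for which we claim no simplification.

## 4 RELIABILITY UNDER NOISE

**Definition 4.1** (Channel and interfaces). Fix a finite vocabulary $\Sigma$ with $|\Sigma|\ge2$ and a rate $\varepsilon\in(0,1/2]$. A generator chooses each token as an arbitrary function of the input, a seed, and the realized prefix. Independently with probability $\varepsilon$, the channel replaces that token by a uniformly chosen different one.

A *direct-readout* system has $A$ answer slots at increasing positions. The input, seed, and realized prefix determine whether the next position is slot $i$. That slot is decoded by a fixed bijection from a subset of $\Sigma$ onto $\{0,1\}^{\beta_i}$, where $\sum_i\beta_i=n$. The answer concatenates the decoded strings, and a missing or undecodable slot means failure.

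A *program-of-thought* system emits a program of preselected length through the channel. A fixed universal interpreter with polynomial overhead runs it on the clean input for a polynomial time budget and returns the output without noise.

**Theorem 4.2** (Anonymous, 2026, Theorem 4.4). *With a prescribed or a random seed, the following hold on every $n$-row instance.*

- *(a) Any direct-readout system is correct with probability at most $(1-\varepsilon)^A\le(1-\varepsilon)^{n/\log_2|\Sigma|}$.*
- *(b) One fixed program-of-thought system is correct with probability at least $(1-\varepsilon)^{L_0}$, for a constant $L_0$.*

Appendix C proves (a) by a standard change of measure, in place of the original induction over stopping times.

## 5 CONCLUSION

Completeness of NLF follows from counting and one property of short-circuit evaluation: a jump over the checkpoint of an interval clears the entire interval. The same argument proves Buss's theorem for fully parenthesized sentences over $\wedge$ and $\vee$.

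## APPENDIX

## A COMPLETENESS OF NESTED LOGICAL FILTERING

Appendix A.1 contains the main argument. Appendix A.2 handles the input format, and Appendix A.3 assembles the two directions.

### A.1 BOOLEAN FORMULA EVALUATION

A *sentence* is $0$, $1$, or $(F\wedge G)$ or $(F\vee G)$ for sentences $F,G$. Let $M=2^k$. Let $w=w_0\cdots w_{2M-1}$ be a sentence with blanks inserted, such that $w_0$ and the entire right half are blank. The *depth* $d(p)$ is the number of opening parentheses minus the number of closing parentheses in $w_0\cdots w_p$.

A *configuration* $(p,a)$ consists of a position and a bit. For $p<2M-1$, it moves to

- $(p+1,w_p)$, if $w_p$ is a constant;
- $(q,a)$, if $(w_p,a)$ is $(\wedge,0)$ or $(\vee,1)$, where $q$ is the first position after $p$ with $d(q)<d(p)$;
- $(p+1,a)$, in all other cases.

The second kind of move is a *jump*. It lands on the closing parenthesis belonging to the connective.

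**Lemma A.1** (Short-circuit evaluation). *The run from $(0,0)$ reaches position $M$ holding the value of $w$.*

*Proof.* We show by induction that a run entering a subsentence at its first symbol, with either bit, arrives just after its last symbol holding its value. This is clear for constants. In $(F\circ G)$, the run reaches $\circ$ holding the value of $F$. If it jumps, that is already the value of $(F\circ G)$. Otherwise $(F\circ G)$ has the value of $G$, which the run evaluates next. Blanks and parentheses preserve the bit. □

A *block* is an interval $[j2^\ell,(j+1)2^\ell)$ of positions. The *checkpoint* $c(I)$ of a block $I$ is its leftmost position of minimum depth.

**Lemma A.2** (Checkpoints). *If a move goes from $p$ to $q$ and $p<c(I)<q$, then neither $p$ nor $q$ lies in $I$.*

*Proof.* The move is a jump, so $d(q)<d(p)\le d(c(I))$. Then $q\notin I$ because $c(I)$ has minimum depth, and $p\notin I$ because $c(I)$ is the leftmost such position. □

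For blocks $I,J$ of equal length and bits $a,a'$, write

$$(I,a)\Rightarrow(J,a')$$

if the run from $(c(I),a)$ reaches $(c(J),a')$, in zero or more moves, visiting only positions of $I\cup J$. The blocks $[0,M)$ and $[M,2M)$ have checkpoints $0$ and $M$. By Lemma A.1,

$$w\text{ is true}\quad\text{if and only if}\quad([0,M),0)\Rightarrow([M,2M),1).\tag{1}$$

**Lemma A.3** (Halving). *Let $I,J$ be blocks of equal length at least $2$. Then $(I,a)\Rightarrow(J,a')$ if and only if there is a chain*

$$(H_1,a)\Rightarrow(H_2,a_2)\Rightarrow(H_3,a_3)\Rightarrow(H_4,a')\tag{2}$$

*in which each $H_t$ is a half of $I$ or of $J$, with $c(I)\in H_1$ and $c(J)\in H_4$.*

*Proof.* A half containing the checkpoint of its block has that same checkpoint. Given (2), concatenating its three runs therefore proves $(I,a)\Rightarrow(J,a')$.

Conversely, take the run from $(c(I),a)$ to $(c(J),a')$ and list the halves it visits. There are at most four, visited from left to right. The run starts at the checkpoint of the first and ends at the checkpoint of the last. It also visits the checkpoint of every other listed half, since by Lemma A.2 a move over that checkpoint would clear the whole half. Cut the run at these checkpoints. Each piece stays within two consecutive listed halves, so it is a link of the required kind. Since $\Rightarrow$ is reflexive, a shorter chain can be padded by repeating a term. □

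### A.2 ENCODING CHECKS

**Lemma A.4** (Syntax). *A word of parentheses, connectives, and constants is a sentence if and only if the following hold.*

1. *It starts with "(" or a constant and ends with ")" or a constant. Each "(" or connective is followed by "(" or a constant. Each nonfinal ")" or constant is followed by ")" or a connective.*
2. *The depth is never negative and ends at zero.*
3. *No connective has depth zero. Between each "(" at position $p$ and the first later position of smaller depth, exactly one connective has depth $d(p)$.*

*Proof.* Sentences satisfy these conditions by induction. Conversely, suppose they hold. If there are no parentheses, then there is no connective, and the word is a single constant. Otherwise choose an innermost matched pair. By conditions 1 and 3 it has the form $(a\circ a')$ with constants $a,a'$. Replacing it by a constant preserves all three conditions. The shorter word is a sentence by induction, and hence so is the original. □

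**Lemma A.5** (From records to sentences). *Validity of a record is definable. For valid records, so are the symbols of a word $w$ as in Appendix A.1 whose value is $Q(T[i])$, with $M$ the least power of two above $N$.*

*Proof.* Counting locates the fields and the $r$-th nonblank symbol after any position. We can thus check the format of the numerals, require their values to be at most $N$, and treat them as indices. Check that $n,m,b\ge1$, that $1\le i\le n$, and that the table consists of $nmb$ digits. Ignoring blanks, require each "[" in the query to begin an atom with $1\le j\le m$ and a $b$-digit constant. Outside atoms, allow only parentheses and connectives.

Digit $r$ of cell $(i,j)$ is digit $((i-1)m+j-1)b+r$ of the table. A comparison is settled by the first differing digit, or by the absence of one, so the value of each atom is definable.

Number the symbols of the record from $1$. To form $w$, put the value of each atom at the position of its "[", keep the parentheses and connectives of the query in place, and make all other positions blank. It remains to check that the nonblank symbols form a sentence. Since $d$ is a difference of two counts, the conditions of Lemma A.4 are definable. □

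### A.3 PROOF OF THEOREM 3.1

**Membership.** By Fact 2.2(a), it suffices to give an alternating machine running in time $O(\log N)$. One universal branch tests validity. The other verifies claim (1) for the word $w$ of Lemma A.5. In each of $k$ rounds, it treats its current claim $(I,a)\Rightarrow(J,a')$ as follows.

1. Existentially guess the four halves and the two intermediate bits in (2).
2. Universally, either stop and test that $c(I)\in H_1$ and $c(J)\in H_4$, or take one of the three links as the new claim.

After $k$ rounds the blocks are single positions. The machine then tests that the first configuration equals the second or moves to it in one step. By Lemma A.3 and induction on block length, exactly the true claims are accepted.

To make each round take constant time, the machine does not update block addresses. It keeps $a,a'$ in its state and appends four bits to a log. For each of the two new blocks, these bits say whether it came from the first or the second old block, and whether it is the left or the right half. When a test is due, one backward scan per block follows these records and reads off the binary address, least significant bit first. This takes time $O(\log N)$.

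Each branch ends with a single test. Depths, checkpoints, and moves are definable from $w$, so the test takes alternating time $O(\log N)$ by Lemma A.5 and Fact 2.2(a,b). As usual, when the test reads a bit of an index stored on a work tape, the machine guesses the bit and checks it on a separate universal branch. The total time is $O(\log N)$.

**Hardness.** Let $L\in\mathsf{NC}^1$. Take an alternating machine for $L$ with binary branching that halts within $t=\kappa\lceil\log_2(s+2)\rceil$ steps on inputs $x$ of length $s$, for an integer $\kappa\ge2$. Put $h=2t$. A string $y\in\{0,1\}^h$ selects a computation path: step $j$ follows $y_{2j-1}$ in an existential state and $y_{2j}$ in a universal state. Let $P(x,y)$ be $1$ if this path accepts and $0$ otherwise. This bit is computable in deterministic logarithmic time. Induction on the number of remaining steps gives

$$x\in L\iff\exists y_1\forall y_2\cdots\exists y_{h-1}\forall y_h\;\,P(x,y)=1.$$

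Let $Q_x$ be the complete binary query of depth $h$ whose levels alternate between $\vee$ and $\wedge$, with $\vee$ at the root, and whose leaf $y$ is the atom $[1=P(x,y)]$. On $T=[1]$ this atom has value $P(x,y)$. Hence $x\in L$ exactly when $(T,Q_x,1)\in\mathrm{NLF}_{\rm dec}$.

To write $Q_x$, list the strings $y$ in increasing order. For each, write

- one "(" per trailing zero of $y$;
- the atom of leaf $y$;
- one ")" per trailing one of $y$;
- unless $y=1^h$, the connective $\vee$ if the number of trailing ones is odd, and $\wedge$ otherwise.

This uses at most $h+6\le2^h$ symbols per leaf. Pad each group with blanks to exactly $2^h$ symbols. A position in the query is then $y$ followed by an $h$-bit offset, so its symbol is computable in logarithmic time. All other fields are constant. By Fact 2.2(c), the reduction is in uniform $\mathsf{AC}^0$. Its outputs are valid, have a polynomial length $N$ depending only on $s$, and have query depth $h\le\log_2N$. □

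**Restricted instances and full answers.** The depth of the query is $\max_p d(p)$, which is definable. The variant that rejects queries deeper than $\lceil\log_2N\rceil$ is therefore also complete. Treating the row number as an index computes every bit of $\mathrm{NLF}(T,Q)$ in $\mathsf{NC}^1$.

## B THE SHORT-COT BARRIER

*Proof of Corollary 3.2.* Fix a seed. Composing the components of constantly many layers gives a constant-depth, polynomial-size threshold circuit for the next token at each prefix length. Run these for all polynomially many lengths and select the right one. Following Li et al. (2024), enumerate the polynomially many transcripts of length $O(\log N)$. For each, check in parallel that every token is the one generated from the input and the preceding tokens. Exactly one transcript passes, and its last token gives the decision. The size and depth bounds do not depend on the seed.

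For a random-seed system, take the majority of $18N$ independent runs. By Hoeffding's inequality it errs on any given input with probability at most $e^{-N}<2^{-N}$. Some choice of seeds is therefore correct on all inputs of length $N$ (Adleman, 1978).

In both cases, a solver would put $\mathrm{NLF}_{\rm dec}$ in $\mathsf{TC}^0/\mathrm{poly}$. Theorem 3.1 would then give $\mathsf{NC}^1\subseteq\mathsf{TC}^0/\mathrm{poly}$. □

## C NOISE SEPARATION

*Proof of Theorem 4.2.* (a) Fix the input and seed. Each slot has exactly one correct token. Consider a *forced* process that behaves like the real one, except that it realizes the correct token at every slot. It is well defined because the prefix determines whether the next position is a slot.

Let $S$ be the set of finite transcripts that end at slot $A$ and are correct at all slots. No member of $S$ is a proper prefix of another. In either process, the probability of beginning with $z\in S$ is a product of one-step probabilities. The two products agree away from the $A$ slots. At each slot the forced factor is $1$, and the real factor is at most $\max\{1-\varepsilon,\varepsilon/(|\Sigma|-1)\}=1-\varepsilon$. Thus

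$$\Pr[\text{correct}]=\sum_{z\in S}\Pr\nolimits_{\rm real}[z]\le(1-\varepsilon)^A\sum_{z\in S}\Pr\nolimits_{\rm forced}[z]\le(1-\varepsilon)^A.$$

Averaging covers random seeds. Finally, $2^{\beta_i}\le|\Sigma|$ for each $i$ gives $A\ge n/\log_2|\Sigma|$.

(b) Let the generator always intend one fixed polynomial-time program for NLF, of length $L_0$, and choose a polynomial execution budget sufficient for it. With probability $(1-\varepsilon)^{L_0}$ no token is changed, and the interpreter returns the correct answer. □
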